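# OPTIMAL ERROR EXPONENTS FOR LEARNING LOCALLY TESTABLE LANGUAGES IN THE STRICT SENSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A k-Testable Language in the Strict Sense (k-TLSS) over a fixed alphabet of $q\ge2$ symbols can be identified from positive data with $O(q^k)$ errors of prediction. This paper determines how much can be gained from negative data and from other forms of hypothesis. We consider deterministic learners with polynomial update time, on worst-case presentations whose examples may be arbitrarily long. Suppose that the target is defined by at most $\tau$ forbidden segments of a given length $k$, with $\tau\ge1$ fixed. Up to factors polynomial in $k$, the optimal number of errors is $q^k$ when the hypotheses are deterministic automata, and $q^{k\tau/(\tau+1)}$ when they are nondeterministic automata or context-free grammars. For the whole class of Locally Testable Languages in the Strict Sense, the optimal number is $n^{(q-1+o(1))n}$ in all three representations, where $n$ is the number of states of the canonical acceptor. This last bound is attained by enumeration, and the matching lower bound needs only examples of length $O(n^2\log^3 n)$.

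## 1. INTRODUCTION.

Identification in the limit [11] requires a learner to converge, but does not restrict how often it is wrong on the way. Pitt [15] proposed to require polynomial time for each update, and to count the examples that contradict the current hypothesis. Using a theorem of Angluin [2], he showed that the regular languages cannot be identified by deterministic automata with polynomially many such errors.

This paper studies the same measure for the **Locally Testable Languages in the Strict Sense** (LTLSS). García, Vidal and Oncina [9] gave the k-TSSI algorithm, which identifies every k-TLSS from positive data. They extended it to the whole class by using negative data, and they discussed its polynomial identifiability in the sense of Pitt.

A k-TLSS is defined in [9] through its *forbidden* segments, whereas k-TSSI collects the *permitted* ones. When few segments are forbidden, the language has a short description and a small canonical acceptor, yet k-TSSI may err about $q^k$ times. One might expect negative examples to remove this cost. We show that they do not, as long as the output is a deterministic automaton. Nondeterminism helps, by an amount that depends on the number of forbidden segments, and context-free grammars give no better exponent.

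The results are summarized below. They concern deterministic learners with polynomial update time, which receive both positive and negative examples. The numbers $q$ and $\tau$ are fixed.

| Targets | Hypotheses | Errors forced | Errors sufficient |
|---|---|---|---|
| At most $\tau$ forbidden segments of length $k$ | DFA | $\Omega(q^k/k^3)$ | $O(q^k)$, by k-TSSI |
| The same | NFA or grammar | $\Omega\big((q^k/k^2)^{\tau/(\tau+1)}\big)$ | $O(k\,q^{k\tau/(\tau+1)})$ |
| LTLSS with an $n$-state canonical acceptor | DFA, NFA or grammar | $n^{(q-1-o(1))n}$ | $2^{O(n)}n^{(q-1)n}$ |

The lower bounds in the first two rows use examples of length exponential in $k$, which is unavoidable (Section 8). The one in the last row uses examples of polynomial length. None of them depends on a complexity assumption.

## 2. LOCALLY TESTABLE SETS AND ERRORS OF PREDICTION.

Let $\Sigma=\{0,\dots,q-1\}$, let $e$ be the null string, and let $\log$ denote the binary logarithm. For a string $x$, let $t_k(x)$ be its set of segments of length $k$. Let $i_{k-1}(x)$ and $f_{k-1}(x)$ be its prefix and suffix of length $k-1$; both are $x$ when $x$ is shorter. A **k-TLSS** is a language

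$$\{x : i_{k-1}(x)\in I,\ f_{k-1}(x)\in F,\ t_k(x)\cap T=\emptyset\},$$

where $I,F\subseteq\Sigma^{<k}$ and $T\subseteq\Sigma^k$. An **LTLSS** is a k-TLSS for some $k$. When $I$ and $F$ impose no condition, we write the language as $l(T)=\Sigma^*-\Sigma^*T\Sigma^*$, and we put

$$C(k,\tau)=\{l(T): T\subseteq\Sigma^k,\ |T|\le\tau\}.$$

The canonical acceptor (minimal DFA) of a member of $C(k,\tau)$ has at most $\tau k+1$ states.

We shall use the following standard criterion.

**Lemma 2.1.** Suppose that, in a partial DFA, any two paths with the same label of length $k-1$ end in the same state. Then its language $L$ is a k-TLSS.

**Proof.** Take $I$, $F$ and $\Sigma^k-T$ to be the prefixes, suffixes and segments of the strings of $L$. Every string of $L$ passes the three tests. Conversely, let $x$ pass them. If $|x|<k-1$, then $x\in I$ gives $x\in L$.

Otherwise the run on $x$ is defined for its first $k-1$ symbols. Suppose it is defined on a prefix ending in $v$, with $|v|=k-1$, and let $a$ be the next symbol. Some path is labelled $va$, and after $v$ that path is in the same state as our run. Hence the run continues. In the same way, $f_{k-1}(x)\in F$ shows that it ends in a final state. ■

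A **learner** is a deterministic algorithm that reads labelled examples $x_1,x_2,\dots$ and outputs a hypothesis $H_t$ after the first $t$ of them. A presentation is **complete** if every string appears in it. The learner makes an (implicit) **error of prediction** at step $t$ if $H_{t-1}$ misclassifies $x_t$.

The learner has **polynomial update time** if, for some constant $c$, it computes $H_t$ within

$$\Big(1+\nu+\sum_{i\le t}(|x_i|+1)\Big)^c \tag{2.1}$$

steps. For the classes $C(k,\tau)$, the learner is given $k$, and $\nu=k$. For the class of all LTLSS's, $\nu$ is the number of states of the canonical acceptor of the target.

Our lower bounds use (2.1) only as a bound on the size of $H_t$. Their constants may depend on the learner. Every finite sequence of correctly labelled examples extends to a complete presentation, so it suffices to construct finite sequences.

The k-TSSI algorithm has polynomial update time, and its hypothesis is always contained in the target [9]. Each of its errors adds an initial, final or permitted segment. It therefore makes $O(q^k)$ errors.

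## 3. PIECES OF A DERIVATION.

Throughout, "grammar" means context-free grammar. An automaton can be converted into a grammar of linear size, so lower bounds for grammars also apply to automata.

We shall regard certain strings over $\Sigma$ as single letters. Let $\varphi:\Gamma^*\to\Sigma^*$ be a nonerasing morphism, let $\Lambda=\sum_{a\in\Gamma}|\varphi(a)|$, and let $H$ be a grammar of size $|H|$. The usual triple construction gives a grammar in Chomsky normal form for $\varphi^{-1}(L(H))-\{e\}$ with

$$O(|H|\Lambda^2)\ \text{nonterminals.} \tag{3.1}$$

Now let $G$ be in Chomsky normal form with $S$ nonterminals. View a derivation of a string of length $\ell$ as a binary tree with $\ell$ leaves. The **label** of a node consists of its nonterminal and the interval of positions below it. There are at most $S\ell^2$ possible labels.

Fix an integer $s\ge1$. While at least $s$ positions remain unassigned, mark a lowest node that has at least $s$ unassigned positions below it, and assign those positions to it. Finally mark the root, if it is not yet marked, and assign it the remaining positions.

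The positions assigned to a marked node form a **piece**. The nearest marked nodes below it are the **holes** of the piece. The **type** of a piece consists of the labels of its node and of its holes. A **filling** of a type is an assignment of letters to the positions of the piece such that the nonterminal of the node derives these letters, with the nonterminals of the holes left in their places.

**Lemma 3.1.**

(a) Every piece has fewer than $2s$ positions. Every piece except possibly that of the root has at least $s$.

(b) There are no positions $i<j<i'<j'$ with $i,i'$ in one piece and $j,j'$ in another.

(c) If the content of each piece is replaced by any filling of its type, the resulting string is in $L(G)$.

**Proof.** A node chosen by the procedure is a leaf, or each of its two children has fewer than $s$ unassigned positions. This gives (a).

Each position belongs to the smallest marked interval that contains it. In (b), let $J$ and $J'$ be the intervals of the two marked nodes. Then $j\in J$ gives $J'\subseteq J$, and $i'\in J'$ gives $J\subseteq J'$. So the nodes coincide.

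For (c), join the derivations of the fillings at the holes. ■

## 4. LOWER BOUNDS FOR FEW FORBIDDEN SEGMENTS.

Let $k$ be large and let $\rho=\lceil\log_q 2k\rceil$. Put

$$U=\{0^\rho1v1 : |v|=k-\rho-2,\ 0^\rho \text{ does not occur in } v\},\qquad N=|U|.$$

At most a fraction $kq^{-\rho}\le 1/2$ of the strings $v$ are excluded. Hence

$$q^{k-3}/(4k)\le N\le q^k. \tag{4.1}$$

In a concatenation of members of $U$, the segment $0^\rho$ occurs only where a member begins. We may therefore treat $U$ as an alphabet. For $T\subseteq U$, a string over $U$ belongs to $l(T)$ exactly when none of its letters is in $T$.

Both adversaries below present at most $N$ examples, each with at most $N^3$ symbols of $\Sigma$. As long as these are consistent with some target, (2.1) bounds the size of the current hypothesis by $N^{O(1)}$, with an exponent that depends only on the learner. In each proof, this size bound yields a next example that again has at most $N^3$ symbols.

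**Lemma 4.1.** Consider a complete DFA over $U$ with $S$ states, and let $\Delta=(1+\log N)(1+2\log S)$. There are strings $x$ and $y$, of length at most $N\Delta$, which lead from the initial state to the same state, such that $x$ has at most $\Delta$ distinct letters and $y$ contains every letter of $U$.

**Proof.** Let $m=\lfloor2\log S\rfloor+1$, so that $2^m>S^2$. We start with $x=y=e$ and extend both strings in rounds, keeping their states equal. Let $V\ne\emptyset$ be the set of letters missing from $y$ at the start of a round.

For states $p,p'$, let $K(p,p')$ be the set of strings in $V^m$ that lead from $p$ to $p'$. Call this set *poor* if its strings together use at most $|V|/2$ letters. The poor sets contain at most $S^2(|V|/2)^m<|V|^m$ strings in all. So some $z\in V^m$ belongs to no poor set.

Append $z^N$ to $x$, and let $p_0,\dots,p_N$ be the states at the boundaries of the copies of $z$. No set $K(p_{i-1},p_i)$ is poor. For $i=1,\dots,N$, append to $y$ a member of $K(p_{i-1},p_i)$, choosing one with a letter not yet in $y$ whenever possible.

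Suppose that at least $|V|/2$ letters were still missing at the end. Then such a choice was possible at each of the $N$ steps, so $y$ gained $N$ new letters, which is a contradiction. Thus the number of missing letters is more than halved.

After at most $1+\log N$ rounds no letter is missing. Each round adds $Nm$ letters to both strings, and at most $m$ distinct letters to $x$. ■

**Theorem 4.1.** Every learner for $C(k,1)$ with polynomial update time and DFA hypotheses makes $\Omega(q^k/k^3)$ errors on some complete presentation of a language of $C(k,1)$.

**Proof.** The candidates are the $N$ languages $l(\{u\})$, $u\in U$. The current hypothesis induces a complete DFA over $U$ with $N^{O(1)}$ states. Apply Lemma 4.1, with $\Delta=O(k^2)$. The strings $x$ and $y$ have at most $kN\Delta\le N^3$ symbols of $\Sigma$.

If the hypothesis rejects $x$, present $x$ as positive. This label is wrong for at most $\Delta$ candidates. Otherwise the hypothesis accepts $y$, and we present $y$ as negative. This label is correct for every candidate.

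In both cases the learner errs. Some candidate agrees with all the labels for $\Omega(N/k^2)$ steps, and (4.1) completes the proof. ■

The repeated halving in Lemma 4.1 relies on determinism, since the two strings must be continued from the state they have reached. For grammars we obtain a trade-off instead.

**Lemma 4.2.** Let $G$ be a grammar over $U$ in Chomsky normal form with $S$ nonterminals. Let $1\le m,d\le N$ be integers, let $\ell=12Nm$, and suppose that

$$md>3N\ln(S\ell^2+1).$$

If $G$ generates every string of length $\ell$ with at most $m$ distinct letters, then it generates a string of length $\ell$ from which fewer than $d$ letters of $U$ are missing.

**Proof.** There are at most $(S\ell^2+1)^3$ types with at most two holes. Call such a type *poor* if at least $d$ letters occur in none of its fillings. For a given poor type, a uniformly random $z\in U^m$ uses only letters occurring in its fillings with probability at most

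$$(1-d/N)^m\le \exp(-md/N)<(S\ell^2+1)^{-3}.$$

We can therefore fix a $z$ for which this happens for no poor type.

Take a derivation of $z^{12N}$ and cut it into pieces with $s=3m$. By Lemma 3.1(a) there are more than $2N$ pieces, so the number $h$ of marked nodes other than the root is at least $2N$. The total number of holes is also $h$. Hence at most $h/3$ pieces have three or more holes, and we can select $N$ pieces, other than that of the root, with at most two holes each.

A selected piece has at least $3m$ positions, in at most three intervals. It thus contains $m$ consecutive positions, and so every letter of $z$. Consequently its type is not poor.

Choose fillings for the selected pieces one after another. Whenever possible, choose a filling with a letter that occurs in none of those chosen earlier. If at least $d$ letters were missing from all the chosen fillings, this would have been possible at each of the $N$ steps, which is a contradiction. Lemma 3.1(c) gives the required string. ■

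**Theorem 4.2.** Fix $\tau\ge1$. Every learner for $C(k,\tau)$ with polynomial update time, whose hypotheses are NFA's or grammars, makes

$$\Omega\big((q^k/k^2)^{\tau/(\tau+1)}\big)$$

errors on some complete presentation of a language of $C(k,\tau)$.

**Proof.** The candidates are the languages $l(T)$ with $T\subseteq U$ and $|T|=\tau$. By (3.1), the current hypothesis induces a grammar over $U$ with $S=N^{O(1)}$ nonterminals. Put

$$m=\big\lceil (Nk^\tau)^{1/(\tau+1)}\big\rceil,\qquad d=\lceil c_1kN/m\rceil .$$

If the constant $c_1$ is large enough, then for all large $k$ we have $m,d\le N$ and the inequality of Lemma 4.2 holds. The examples will have $12Nmk\le N^3$ symbols of $\Sigma$.

If the hypothesis rejects a string of $12Nm$ letters with at most $m$ distinct ones, present that string as positive. The label is wrong for at most a fraction $\tau m/N$ of the candidates.

Otherwise present the string given by Lemma 4.2 as negative. This label is wrong only if all of $T$ is missing from the string. That happens for at most a fraction

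$$\binom{d-1}{\tau}\Big/\binom N\tau\le\Big(\frac{d-1}{N}\Big)^\tau\le\Big(\frac{c_1k}{m}\Big)^\tau$$

of the candidates.

The learner errs in both cases, and both fractions are $O((k/N)^{\tau/(\tau+1)})$. So some candidate agrees with all the labels for $\Omega((N/k)^{\tau/(\tau+1)})$ steps. Now apply (4.1). ■

## 5. INFERENCE ALGORITHM.

The exponent of Theorem 4.2 is attained by nondeterministic automata. Put

$$M=q^k,\qquad g=\lceil M^{1/(\tau+1)}\rceil,\qquad \mu=\frac{8\tau M}{g},\qquad \varepsilon=\min\Big\{\frac1{4(g+2)^\tau},\ \frac1{4\tau\mu}\Big\}.$$

Then $\mu\ge1$ and $1/\varepsilon=O(M^{\tau/(\tau+1)})$.

**BINS algorithm**

**Input:** $k$ and the first $t$ labelled examples.

**Output:** an NFA $H_t$.

**Method:**

1. If $t<\sqrt M$, output a fixed automaton and stop.
2. Compute the family $\mathcal V$ of *candidates*. These are the sets $T\subseteq\Sigma^k$ with $|T|\le\tau$ such that $l(T)$ agrees with the examples.
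3. Give each $u\in\Sigma^k$ a *weight* $p(u)$, equal to the fraction of candidates that contain $u$. Call $u$ *light* if $p(u)<1/(4M)$.
4. Partition the segments that are not light into *bins*. A segment of weight at least $\tau/g$ forms a bin alone. Pack the others in lexicographic order, closing a bin as soon as its total weight reaches $\tau/g$.
5. The *signature* of a candidate without light segments is the set of bins that it meets. Call a signature *frequent* if at least $\varepsilon|\mathcal V|$ candidates have it.
6. Output an NFA for the union, over all frequent signatures $\sigma$, of the languages $l(\bigcup\sigma)$.

**Example 1.** Let $\tau=1$, let $M$ be a square, and suppose that the candidates are the $M$ singletons. There are $\sqrt M$ bins of $\sqrt M$ segments each. The automaton guesses a bin and checks that the input avoids it. A negative string that is accepted eliminates a whole bin. A positive string that is rejected eliminates a segment from every bin.

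**Lemma 5.1.** Let $t\ge\sqrt M$. Every string is classified by $H_t$ in the same way as by at least $\varepsilon|\mathcal V|$ candidates.

**Proof.** If $H_t$ accepts $x$, then $x$ avoids all the bins of some frequent signature. Every candidate with this signature accepts $x$.

It remains to show that $H_t$ accepts any $x$ that is rejected by fewer than $\varepsilon|\mathcal V|$ candidates. We bound three groups of candidates.

First, fewer than a quarter of the candidates contain a light segment.

Second, the total weight of all segments is at most $\tau$, and every bin except possibly one has weight at least $\tau/g$. So there are at most $g+1$ bins and at most $(g+2)^\tau$ signatures. At most a quarter of the candidates therefore have a signature that is not frequent.

Third, a bin containing $u$ either is $\{u\}$ or has weight less than $2\tau/g$. Since $p(u)\ge1/(4M)$, its weight is at most $\mu p(u)$ in both cases. Moreover,

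$$\sum_{u\in t_k(x)}p(u)=\frac1{|\mathcal V|}\sum_{T\in\mathcal V}|T\cap t_k(x)|\le\tau\varepsilon .$$

The bins that meet $t_k(x)$ thus have total weight at most $\mu\tau\varepsilon\le1/4$. At most a quarter of the candidates meet one of these bins.

Some candidate lies outside all three groups. Its signature is frequent, and its bins avoid $t_k(x)$. Hence $H_t$ accepts $x$. ■

**Theorem 5.1.** For fixed $\tau\ge1$, the BINS algorithm has polynomial update time. It identifies every language of $C(k,\tau)$ in the limit from a complete presentation, with $O(k\,q^{k\tau/(\tau+1)})$ errors.

**Proof.** There are at most $(M+1)^\tau$ candidates. Each language $l(\bigcup\sigma)$ has a DFA with at most $M$ states, which remembers the last $k-1$ symbols. Steps 2 to 6 thus take time polynomial in $M$ and the length of the data, and they are executed only when $M\le t^2$.

The hypotheses of step 1 cause at most $\lceil\sqrt M\rceil$ errors. By Lemma 5.1, every later error removes at least a fraction $\varepsilon$ of the candidates. The target is never removed, so there are at most $\varepsilon^{-1}\tau\ln(M+1)$ later errors. Since $\tau/(\tau+1)\ge1/2$, the bound follows.

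On a complete presentation, $\mathcal V$ eventually contains only the target. From then on the output does not change, and by Lemma 5.1 it is correct. ■

## 6. IDENTIFICATION OF THE WHOLE CLASS.

We now let $k$ be arbitrary, and measure the target by its canonical acceptor.

**Theorem 6.1.** Let $\varepsilon>0$. Consider a learner for the LTLSS's with polynomial update time, whose hypotheses are DFA's, NFA's or grammars. For every sufficiently large $n$ there are

- a k-TLSS, with $k=O(n\log^2n)$, whose canonical acceptor has at most $n$ states, and
- a sequence of at least $n^{(q-1-\varepsilon)n}$ correctly labelled examples, each of length $O(n^2\log^3n)$,

such that the learner errs on every example of the sequence. The implied constants depend on $q$, $\varepsilon$ and the learner.

The examples will encode systems of linear equations. Given integers $r$ and $D$, let $\Gamma=\{0,1\}\times\{1,\dots,D\}\times\mathbb F_2^r$. For $r\times D$ matrices $X,Y$ over $\mathbb F_2$, with columns $X_i$ and $Y_i$, put

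$$[X,Y]=(0,1,X_1)\cdots(0,D,X_D)\,(1,1,Y_1)\cdots(1,D,Y_D).$$

A **test** is a string $[X^1,Y^1]\cdots[X^D,Y^D]$. It has length $\ell=2D^2$. Its **solutions** are the vectors $\theta\in\mathbb F_2^D$ such that $(X^j+Y^j)\theta=0$ for all $j$. A test is **diagonal** if $X^j=Y^j$ for all $j$; in that case every vector is a solution.

We use Shearer's product theorem [7]. Let $\mathcal X$ be a subset of a finite product of finite sets, and take a family of sets of coordinates that covers every coordinate at least twice. Then $|\mathcal X|^2$ is at most the product of the sizes of the projections of $\mathcal X$ on these sets.

**Lemma 6.1.** Let $0<\delta<1/3$ and $r\ge4$. Let $G$ be a grammar over $\Gamma$ in Chomsky normal form with $S$ nonterminals, where

$$\log(2S\ell^2)\le\delta^2rD/4.$$

If $G$ generates every diagonal test, then it generates a test with at most $2^{3\delta D}$ solutions.

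**Proof.** Choose a derivation of each diagonal test, and cut it into pieces with $s=\lceil\delta D\rceil$. At most $\ell/s\le2D/\delta$ nodes other than the root are marked. The number of possible sets of labels of marked nodes is therefore at most

$$(S\ell^2+1)^{2D/\delta}\le2^{\delta rD^2/2}.$$

Hence there is a set $\mathcal X$ of at least $2^{(1-\delta/2)rD^2}$ diagonal tests that have the same pieces, of the same types.

Regard a diagonal test as a point with $D^2$ coordinates $X^j_i\in\mathbb F_2^r$. Each coordinate occupies two positions of the string. Call a coordinate *unsplit* if both positions lie in the same piece. For a fixed $j$, the position pairs of any two coordinates cross. By Lemma 3.1(b), the unsplit ones all lie in a single piece, and by Lemma 3.1(a) there are at most $s-1<\delta D$ of them. So at most $\delta D^2$ coordinates are unsplit in all.

For a piece $P$, let $\mathcal X_P$ be the projection of $\mathcal X$ on the coordinates that have a position in $P$. These sets of coordinates, together with the set of unsplit coordinates, cover every coordinate twice. Shearer's theorem gives

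$$\prod_P|\mathcal X_P|\ \ge\ |\mathcal X|^2\,2^{-\delta rD^2}\ \ge\ 2^{2rD^2-2\delta rD^2}.$$

Distinct members of $\mathcal X_P$ give distinct fillings of $P$, and any choice of such fillings produces a test. By Lemma 3.1(c), $G$ generates at least a fraction $2^{-2\delta rD^2}$ of all the $2^{2rD^2}$ tests.

On the other hand, a uniformly random test consists of $rD$ independent, uniformly random equations. Let $d=\lceil3\delta D\rceil$. There are at most $2^{dD}$ lists of $d$ linearly independent vectors, and each list satisfies all the equations with probability $2^{-drD}$. The fraction of tests whose solution space has dimension at least $d$ is thus at most

$$2^{-d(r-1)D}\le2^{-3\delta(r-1)D^2}<2^{-2\delta rD^2}.$$

So some generated test has a solution space of dimension at most $d-1<3\delta D$. ■

Next we need small automata that evaluate tests. The vector $\theta$ will be stored in the transition table, and the input will act as a program for a small register. The obstacle to local testability is that two runs with different register values could read the same input forever without meeting. We prevent this by writing a clock in the input. No state can remember the whole clock, but any two runs with different register values will remember it between them.

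**Lemma 6.2.** Fix $r\ge1$. For every large $n$ there are an integer $D=(q-1-o(1))\,n\log n$, an integer $k=O(n\log^2n)$, a nonerasing morphism $\varphi:\Gamma^*\to\Sigma^*$ whose letter images have length $O(\log n)$, and languages $L_\theta$, $\theta\in\mathbb F_2^D$, such that:

(i) each $L_\theta$ is a k-TLSS whose canonical acceptor has at most $n$ states;

(ii) for every test $x$, we have $\varphi(x)\in L_\theta$ if and only if $\theta$ is a solution of $x$.

**Proof.**

*1. Parameters.* The register takes values in $Z=\mathbb F_2^r\cup\{*\}$. Put $w=|Z|$ and $E=3\cdot2^{r-1}$. Let $B=q^\beta$ be the least power of $q$ that is at least $\log^5n$, and put

$$A=\Big\lfloor\frac{(q-1)(1-1/\log n)\,n}{B^w}\Big\rfloor,\qquad h=\Big\lfloor\log\frac n{B^{w+1}}\Big\rfloor,\qquad D=B^wAh.$$

Since $B^w$ is polylogarithmic in $n$, the number $D$ has the stated size. We index the bits of $\theta$ by the triples $(b,a,j)$ in lexicographic order, where $b\in\Sigma^{w\beta}$, $0\le a<A$ and $0\le j<h$.

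Let $\gamma$ be the least integer with $q^\gamma\ge EAh$. For large $n$ we have $\gamma\ge\beta$. A **clock** is a string of $\kappa=1+w\beta+\gamma$ digits. It consists, in this order, of a *pass digit*, of $w$ *blocks* of $\beta$ digits indexed by $Z$, and of a *counter* of $\gamma$ digits. Note that $q^\kappa=O(n\log n)$.

A **frame** is the marker $10^{P+1}1$ followed by $P=O(\log n)$ digits. These digits form the following fields, each of fixed length:

1. a value $z\in Z$ and a clock position $\pi\in\{1,\dots,\kappa\}$;
2. a clock;
3. a triple $(b,a,j)$, with $a$ written in base $q$ using $\lceil\log_qA\rceil$ digits;
4. two values $z_0,z_1\in Z$;
5. a flag.

Let $\Phi=2P+3$ be the length of a frame.

*2. The automaton.* We define a partial DFA for $L_\theta$. Between frames, its state consists of a register value $y\in Z$ and of some *held* digits, each attached to a clock position. The initial state has $y=0$ and holds no digit. It is the only final state.

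On each frame the automaton checks the marker and reads $z$ and $\pi$. It is *active* in this frame if $y=z$. It then proceeds as follows.

- While reading the clock, it compares each held digit with the new digit at the same position, and discards the old one. The new digit must be equal to the old one at positions before $\pi$, and greater at position $\pi$. There is no condition after $\pi$.
- At the same time, it stores the new digits of all the blocks except block $y$. If it is not active, it also stores the pass digit and the counter.
- If it is not active, it skips fields 3 and 4.
- If it is active, it checks that $b$ agrees with the stored blocks, and from then on holds the $w$ blocks of $b$ instead. It forgets $y$ and $\pi$, reads $a$, and enters a state recording $b$ and the $h$ bits $\theta(b,a,\cdot)$. It then reads $j$, and sets the register to $z_0$ or $z_1$ according to the bit $\theta(b,a,j)$.
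- If the flag is set, the register must now be $0$, and the automaton returns to the initial state.

A failed check, or an ill-formed field that is not skipped, gives an undefined transition. Every state has a fixed offset within the frame.

*3. Number of states.* For each $b$, the address $a$ is read by a $q$-ary tree with $A$ leaves and at most $A/(q-1)+O(\log n)$ internal nodes. The leaves are not separate states, because the last digit leads directly to the state recording $b$ and $\theta(b,a,\cdot)$. The trees therefore use at most

$$n-n/\log n+O(B^w\log n)$$

states. The rest of an active frame uses $O(B^w2^h\log^2n)=O(n\log^2n/B)$ states.

Every other state holds at most one digit per clock position. We claim that it holds at most $\kappa-\beta$ digits. This is clear outside the clock field, since either a block or the counter is absent. Inside the clock field there are two cases.

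- If the old counter was held, the automaton was not active in the preceding frame. Then $y$ is unchanged, and neither the old nor the new block $y$ is held.
- Otherwise, no counter digit is held until the counter is reached. From that point on, no digit of block $y$ is held.

Besides the held digits, such a state records its offset, the position $\pi$ and a bounded amount of other information. These states thus number $O(q^{\kappa-\beta}\log^2n)=O(n\log^3n/B)$.

The total is $n-n/\log n+O(n/\log^2n)$. For large $n$ this is at most $n$, even after a sink state is added.

*4. Local testability.* Consider two paths with the same label, of length $(q^\kappa+3)\Phi$. The segment $0^{P+1}$ can be read only inside a marker, so the two paths agree on the frame boundaries. They read more than $q^\kappa$ complete frames.

Suppose that they end in different states. By determinism they never meet, so none of these frames is flagged. The state at the end of a frame is determined by the frame and by the register value at its beginning. The two register values therefore differ at the beginning of every complete frame.

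Consider the clock of such a frame. For each block, at least one path has a register value different from the index of that block, and so it ends the frame holding the digits of that block. At least one path is not active, and so it holds the pass digit and the counter. Thus every digit of the clock is held by some path.

It follows that all the comparisons prescribed by $\pi$ are made in the next frame. The clock, read as a number, increases strictly from each complete frame to the next. This is impossible, since it has only $q^\kappa$ values.

By Lemma 2.1, $L_\theta$ is a k-TLSS with $k=(q^\kappa+3)\Phi+1=O(n\log^2n)$. This proves (i).

*5. The morphism.* Let $(b,a,j)$ be the $i$-th triple. The image $\varphi(p,i,v)$ consists of $E$ frames, each with this triple in field 3. We describe a frame by its values $(z;z_0,z_1)$.

If $v=0$, all the frames are $(*;*,*)$. If $v\ne0$, then for each of the $2^{r-1}$ pairs $\{u,u+v\}\subseteq\mathbb F_2^r$ we use the three frames

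$$(u;\,u,\,*),\qquad(u+v;\,u+v,\,u),\qquad(*;\,*,\,u+v).$$

On register values in $\mathbb F_2^r$, these three frames do nothing if $\theta_i=0$, and exchange $u$ with $u+v$ if $\theta_i=1$. So $\varphi(p,i,v)$ adds $\theta_iv$ to the register.

The remaining fields are determined by the place of the frame in $\varphi([X,Y])$, and do not depend on $X$ or $Y$.

- The clock has pass digit $p$ and blocks $b$. Its counter is the number of earlier frames with the same $p$ and $b$, which is less than $EAh$. The clocks thus increase strictly.
- The position $\pi$ is the first one at which the clock differs from the preceding clock. In the first frame we take $\pi=1$.
- Only the last frame of $\varphi(1,D,v)$ is flagged.

Starting from the initial state, every comparison on $\varphi([X,Y])$ succeeds, and the register ends at $(X+Y)\theta$. The automaton returns to the initial state if this vector is zero, and fails otherwise. This proves (ii). ■

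**Proof of Theorem 6.1.** Let $c$ be the exponent in (2.1). Choose $0<\delta<1/3$ with $3\delta(q-1)<\varepsilon$, and an integer $r\ge\max\{4,\,4(c+1)/\delta^2\}$. The candidates are the languages $L_\theta$ of Lemma 6.2.

We present fewer than $2^D$ examples, all of them images of tests. Each has length $O(D^2\log n)=O(n^2\log^3n)$. As long as some candidate is consistent with them, the current hypothesis has size at most $2^{cD}n^{O(1)}$. By (3.1), its inverse image under $\varphi$ has a grammar $G$ with

$$\log(2S\ell^2)\le(c+1)D\le\delta^2rD/4$$

for large $n$.

If $G$ omits a diagonal test, present the image of that test as positive. The label is correct for every $\theta$. Otherwise present the image of the test given by Lemma 6.1 as negative. The label is wrong for at most $2^{3\delta D}$ vectors $\theta$.

The learner errs in both cases. Some $\theta$ agrees with all the labels for at least $2^{(1-3\delta)D}-1$ steps. Since $2^D=n^{(q-1-o(1))n}$, this exceeds $n^{(q-1-\varepsilon)n}$ for large $n$. ■

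The matching upper bound is Gold's enumeration [11], delayed so as to meet the time requirement.

**Theorem 6.2.** A learner with polynomial update time and DFA hypotheses identifies every regular language from a complete presentation. It makes at most $2^{O(n)}n^{(q-1)n}$ errors when the canonical acceptor has $n$ states.

**Proof.** List the complete DFA's with states $1,\dots,j$ and initial state $1$, in order of increasing $j$. After $t$ examples, output the first consistent automaton among the first $t^3$ of the list, or a fixed automaton if there is none. This takes polynomial time.

A correct automaton occurs among the first $n2^nn^{qn}$, so it is within reach after $2^{O(n)}n^{qn/3}$ examples. Note that $q/3<q-1$. Each later error refutes a different language that has an acceptor with at most $n$ states. A canonical acceptor with $j$ states occurs $(j-1)!$ times in the list, so the number of these languages is at most

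$$\sum_{j\le n}\frac{2^jj^{qj}}{(j-1)!}=2^{O(n)}n^{(q-1)n}.$$

Every automaton that precedes the first correct one is eventually refuted, so the learner converges. ■

## 7. RELATED WORKS

The closest earlier result is that of Angluin [2]. She proved that DFA's, NFA's and grammars cannot be learned in polynomial time from equivalence queries, and Pitt [15] transferred the result for DFA's to errors of prediction. Our adversaries follow her method of approximate fingerprints, in which each counterexample eliminates only a small fraction of the candidates. The use of repeated copies $xx$ also comes from her proof.

Her DFA targets are finite languages, and hence LTLSS's, so a superpolynomial bound for the whole class was already implicit in [2]. However, a finite language with an $n$-state acceptor has fewer than $q^n$ strings, and can be learned with that many errors by listing them. No family of finite languages can therefore give Theorem 6.1. We know of no earlier determination of the exponents in Sections 4 to 6. General bounds for query learning in terms of combinatorial dimensions are given in [6]. The situation is different when membership queries are allowed [13], or when counterexamples are the smallest possible [4]; polynomially many queries then suffice.

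García, Vidal and Oncina [9] report, from an unpublished manuscript of Yokomori, a bound of $qn$ errors for a version of k-TSSI, where $n$ is the number of states of the canonical acceptor. We have not seen that manuscript. If the acceptor is meant to be minimal, Theorem 4.1 excludes such a bound for every learner with polynomial update time and DFA output, since $l(\{u\})$ needs only $k+1$ states. The bound presumably refers to the automaton before minimization.

The complement of $l(T)$ is a disjunction of $|T|$ of the $q^k$ properties "$u$ occurs". Littlestone's Winnow algorithm [14] thus makes only $O(\tau k)$ errors on $C(k,\tau)$, using weighted thresholds as hypotheses. The exponential costs of Section 4 are consequently due to the requirement that the output be an automaton or a grammar.

Several ingredients have earlier sources. The code $U$ is of the kind introduced by Gilbert [10]. Lemma 4.1 is related to the lower bounds for deterministic estimation of the number of distinct elements in a stream [1], [5]. Cutting derivation trees is a standard way of bounding the size of grammars; see [8]. Ishigami and Tani [12] showed that an $n$-state DFA can store $(q-1+o(1))n\log n$ independently readable bits. Local automata with superlinear synchronization delay are studied in [3].

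## 8. CONCLUDING REMARKS

Among learners with polynomial update time and DFA output, the error bound of k-TSSI is optimal up to a factor $O(k^3)$. This remains true when negative data are available and only one segment is forbidden. With nondeterministic automata or grammars, the exponent for $\tau$ forbidden segments is exactly $\tau/(\tau+1)$.

These two statements need long examples. If all examples have length at most $\ell$, a learner may forbid those segments of wrongly accepted negative examples that have never occurred in a positive one. Each wrongly accepted string contributes a new member of $T$, and each wrongly rejected string removes a segment permanently. This gives at most $\tau(\ell+1)$ errors. Theorem 6.1 shows that a polynomial bound on the length of the examples does not lower the exponent for the whole class.

Some questions remain. We have not determined the exact powers of $k$ in Sections 4 and 5, nor the exponent for unambiguous automata. Also, since k-TSSI makes $O(q^k)$ errors, any version of Theorem 6.1 that holds when $k$ is known needs $k=\Omega(n\log n)$. Our construction uses $k=O(n\log^2n)$, and we do not know whether the extra logarithm can be removed.
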